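# Probabilistic PCA from Heteroscedastic Signals of Growing Rank: Sharp Thresholds and the Critical Rank $k=\sqrt n$

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the recovery of a $k$-dimensional subspace of $\mathbb C^p$ from $n$ noisy samples whose signal powers (textures) fluctuate and are unknown, when $n$ is proportional to $p$ and $1\ll k\ll p$. We first show that unknown textures have no statistical cost: the best accuracy is that of an oracle who knows them. We then locate their computational cost through an explicit quantity $\Lambda$, which depends on $n/p$, on $k^2/p$ and on the texture distribution. If $\Lambda>1$, one algorithm that does not know this distribution reaches the oracle accuracy in $\mathcal O(p^3\log p)$ operations. If $\Lambda<1$, polynomial estimators of degree up to $p^{1/3-\epsilon}$ fail to recover the subspace. The gap between the statistical and computational thresholds closes at a universal rank. For $k\ge\sqrt n$, the algorithm is asymptotically optimal for every texture distribution with finite moments. For $k\le(1-\epsilon)\sqrt n$, every such distribution with a density has a range of SNR in which recovery is possible but low-degree estimators fail.**

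***Index Terms*—Probabilistic PCA, Heteroscedastic data, Compound Gaussian signals, Random matrices, Phase transitions, Low-degree polynomials**

## I. Introduction

Probabilistic PCA [1] describes data as a low-rank Gaussian signal in white Gaussian noise. When the signal power changes from sample to sample, as it does for radar clutter, the signal is multiplied by a factor called the texture. This gives the heteroscedastic, or compound Gaussian, model [2]–[4]. Collas *et al.* [5] studied its isotropic version. They computed the maximum likelihood estimator by Riemannian optimization and, following the Euclidean bounds of [6], derived an intrinsic Cramér-Rao bound for the subspace. Their Fisher matrix is block diagonal, which suggests that not knowing the textures costs nothing. They also point out that the likelihood is nonconvex, so that no algorithm is guaranteed to find its optimum.

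When $n$ is comparable to $p$, subspace estimation has phase transitions. At fixed rank, PCA fails below the Baik–Ben Arous–Péché (BBP) threshold [7], [8]. If the quality of each sample is known, weighting the samples lowers this threshold, and the optimal weights and their performance were found in [9]. Bayes-optimal errors for fixed rank were obtained in [10], and [11] learns the prior by refining a PCA estimate.

Computational limits are commonly studied through low-degree polynomials [12]. For spiked Wigner matrices with i.i.d. factors, the BBP threshold remains the low-degree threshold when the rank grows [13]. At rank one, low-degree estimators match approximate message passing, as shown in [14] for bounded degree and in [15], [16] for growing degree. Spectral thresholds can also be beaten, for instance with directional prior information [17], or in block models with more than $\sqrt n$ communities [18].

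These works leave the main question about the heteroscedastic model open. Good weights require the textures, and estimating the textures seems to require the subspace. Can the accuracy of an oracle who knows the textures be reached, and can it be reached efficiently? We answer for growing rank. There are three contributions.

i) *Statistical limit.* We prove a spectral law for weighted covariance matrices in which the weights may depend on the data in any way. It implies that the oracle accuracy is attainable as soon as $k\to\infty$.

ii) *Efficient algorithm.* Below the BBP threshold, the resolvent of a weighted covariance matrix still carries information on the textures. Better textures give better weights, and hence a more informative resolvent. We show that this loop reaches the oracle accuracy when $\Lambda>1$.

iii) *Matching bound and critical rank.* We show that low-degree polynomials fail when $\Lambda<1$, and deduce that the hard phase disappears exactly at $k=\sqrt n$. The proof follows the dual certificate approach of [12], [13]. An auxiliary Gaussian channel tuned to a fixed point is used in [15], and a recursively expanded certificate in [16], both at rank one. The new steps are a reduction to the Gram matrix, which removes the orthonormality constraint, and an expansion over trees of cycles, which captures the dependence on $k^2/p$.

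Section II defines the model and the thresholds. Section III gives the spectral law. Section IV treats estimation and lower bounds, and Section V derives the critical rank. The main proofs are gathered in the Appendix.

## II. Model and thresholds

### A. Signal model and asymptotic regime

We observe $X=[x_1,\dots,x_n]$, with

$$x_i=\sqrt{\tau_i}\,Ug_i+n_i, \tag{1}$$

where $U\in\mathbb C^{p\times k}$, $U^HU=I_k$, $g_i\sim\mathbb C\mathcal N(0,I_k)$ and $n_i\sim\mathbb C\mathcal N(0,I_p)$. All variables are independent, and $N=[n_1,\dots,n_n]$. As in [5], the rank and the noise level are known. We make the following assumptions.

- *Dimensions:* $p\to\infty$, $n/p\to\alpha\in(0,\infty)$, $k\to\infty$, $k/p\to0$ and $k/\sqrt p\to\kappa\in[0,\infty]$.
- *Textures:* the $\tau_i$ are i.i.d. copies of a variable $\tau\ge0$. Its law $G$ is fixed and unknown, has finite moments of all orders, and has positive mean.
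- *Subspace:* $U$ is uniformly distributed. This is needed only for the impossibility results. The guarantees for our estimators hold for every fixed $U$.

The target is $P=UU^H$. The accuracy of a rank-$k$ orthogonal projector $Q$ is its overlap

$$\rho(Q)=\tfrac1k\operatorname{Tr}(QP)\in[0,1],$$

which is the mean squared cosine of the principal angles. We write $\Pi_k(S)$ for the projector onto the $k$ leading eigenvectors of a Hermitian matrix $S$.

### B. Statistical and computational thresholds

**Definition 1** (Oracle overlap)**.** *If $\alpha\mathbb E\tau^2\le1$, set $\rho_\star=0$. Otherwise, $\rho_\star$ is the unique solution in $(0,1)$ of*

$$\frac1{1-\rho}=\alpha\,\mathbb E\,\frac{\tau^2}{1+\rho\tau}. \tag{2}$$

This is the fixed-rank overlap of optimally weighted PCA found in [9]. As $\alpha\to\infty$, it gives $1-\rho_\star\sim1/(\alpha\,\mathbb E[\tau^2/(1+\tau)])$, which agrees with the bound of [5].

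**Definition 2** (Effective SNR)**.** *Let $Z\sim\mathcal N(0,1)$ be independent of $\tau$. For $s>0$, set*

$$q(s)=\mathbb E\Big[\big(\mathbb E[\tau\mid\tau+Z/\sqrt s]\big)^2\Big].$$

*For $\kappa<\infty$, define*

$$\Lambda=\inf_{s>0}\Big\{\alpha\,q(s)+\frac{\kappa^2}{s}\Big\}. \tag{3}$$

*For $\kappa=\infty$, set $\Lambda=\alpha\mathbb E\tau^2$.*

The function $q$ is nondecreasing, with limits $(\mathbb E\tau)^2$ at zero and $\mathbb E\tau^2$ at infinity. Hence

$$\alpha(\mathbb E\tau)^2\le\Lambda\le\alpha\mathbb E\tau^2,$$

with equality on the left when $\kappa=0$. The left-hand side equals one at the BBP threshold, and the right-hand side equals one at the oracle threshold. Table I summarizes the results.

| Region | Best overlap | Computation |
|---|---|---|
| $\alpha\mathbb E\tau^2\le1$ | $0$, even with known textures | Recovery is impossible (Prop. 2) |
| $\Lambda<1<\alpha\mathbb E\tau^2$ | $\rho_\star>0$ (Prop. 2) | Low-degree polynomials fail (Prop. 4) |
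| $\Lambda>1$ | $\rho_\star>0$ (Prop. 2) | Reached in polynomial time (Prop. 3) |

TABLE I: The three phases of model (1).

## III. Spectrum of reweighted covariance matrices

For $\boldsymbol w\in[0,1]^n$, let

$$S_{\boldsymbol w}=\frac1p\sum_iw_ix_ix_i^H,\qquad S^0_{\boldsymbol w}=\frac1p\sum_iw_in_in_i^H .$$

Given a random pair $(w,\tau)$ with $w\in[0,1]$ and $\bar w=\operatorname{ess\,sup}w>0$, define

$$\psi(m)=\frac1m+\alpha\mathbb E\frac{w}{1-wm},\qquad \chi(m)=\frac1m-\alpha\mathbb E\frac{\tau w}{1-wm}. \tag{4}$$

On $(0,1/\bar w)$, $\psi$ is convex and $\chi'<0$. We use three classical facts about deterministic weights whose empirical law tends to that of $w$.

- **(F1)** [19], [20] The spectral distribution of $S^0_{\boldsymbol w}$ tends to a compactly supported law $\mu$ with no atom in $(0,\infty)$. Its transform $m(z)=\int(z-x)^{-1}d\mu(x)$ satisfies $\psi(m(z))=z$.
- **(F2)** [20] Let $b>0$ be the right edge of $\mu$. Then $z\mapsto m(z)$ is a bijection from $(b,\infty)$ onto $\{m\in(0,1/\bar w):\psi'(m)<0\}$, with inverse $\psi$.
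- **(F3)** [21] If $m\in(0,1)$ and $\psi'(m)<0$, then $\|S^0_{\boldsymbol w}\|<\psi(m)$ with probability tending to one.

In (F3), the separation hypothesis of [21] follows from (F2) applied to the empirical law of the weights, which all lie in $[0,1]$.

**Proposition 1** (Spectral law with data-dependent weights)**.** *Let $U$ and the textures be deterministic, with $\sum_i\tau_i^2=\mathcal O(n)$. Let $\boldsymbol w\in[0,1]^n$ be random, with arbitrary dependence on $X$. Assume that the empirical law of the $(w_i,\tau_i)$ tends weakly, in probability, to the law of $(w,\tau)$.*

*(i) There is a probability measure $\nu$ with*

$$\int\frac{d\nu(x)}{z-x}=\frac1{\chi(m(z))}. \tag{5}$$

*For every Lipschitz $f$ on $[0,\infty)$ that is eventually constant, we have, in probability,*

$$\tfrac1p\operatorname{Tr}f(S_{\boldsymbol w})\to\int f\,d\mu,\qquad \tfrac1k\operatorname{Tr}\big(Pf(S_{\boldsymbol w})\big)\to\int f\,d\nu .$$

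*(ii) Let $m\in(0,1)$ satisfy $\psi'(m)<0$. With probability tending to one, at most $k+\mathcal O(1)$ eigenvalues of $S_{\boldsymbol w}$ exceed $\psi(m)$.*

*(iii) For such an $m$,*

$$\nu\big((\psi(m),\infty)\big)-o_{\mathbb P}(1)\le\rho\big(\Pi_k(S_{\boldsymbol w})\big)\le\nu\big([b,\infty)\big)+o_{\mathbb P}(1).$$

*Proof.* See Appendix A. □

The dependence on the data is harmless because these traces concentrate at speed $kp$, while a grid of weight vectors has only $e^{\mathcal O(p)}$ points. This is where $k\to\infty$ is essential.

## IV. Subspace estimation

### A. Statistical limit

Both of our estimators hold out a matrix $X'$ of $n'=\lceil n\max(1/k,k/p)^{1/2}\rceil=o(n)$ samples. They build candidate projectors $Q$ from the other samples and return the one that maximizes $\|QX'\|_F$. The *exhaustive estimator* uses the candidates $\Pi_k(S_{\boldsymbol w})$ for all $\boldsymbol w\in\{0,1/k,\dots,1\}^{n-n'}$.

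**Proposition 2** (Unknown textures have no statistical cost)**.** *Every rank-$k$ projector $\hat P$ computed from $X$ and the true textures satisfies $\limsup\mathbb E\rho(\hat P)\le\rho_\star$. The exhaustive estimator, which uses only $X$, has overlap tending to $\rho_\star$ in probability.*

*Proof.* See Appendix B. □

### B. Polynomial-time estimation by resolvent reweighting

A Hermitian matrix $A$ gives each sample the score

$$y_i=\big(x_i^HAx_i-\operatorname{Tr}A\big)/k. \tag{6}$$

We first describe the idea informally. If $A$ is independent of $x_i$, the score behaves, up to scale, like $\tau_i+Z/\sqrt s$ for some $s$. The choice $A=I_p$ gives $s=\kappa^2$. From the estimates $\hat\tau_i=\mathbb E[\tau_i\mid y_i]$, form

$$w_i=\frac{\hat\tau_i}{1+\hat\tau_i},\qquad A_{\rm new}=\big((1+\alpha\mathbb E\tau)I_p-S_{\boldsymbol w}\big)^{-1}.$$

The new scores satisfy $\kappa^2/s_{\rm new}=1-\alpha q(s)$. When $\Lambda>1$, this recursion has no fixed point. It continues until $\alpha q(s)>1$, and eigenvalues then separate from the bulk.

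The algorithm below makes this rigorous and removes the need to know $G$. Let $\mathcal F$ be the countable set of bounded continuous piecewise linear functions on $\mathbb R$ with finitely many breakpoints, whose positions and values are rational. A *schedule* consists of:

- positive integers $T,B_0,B$ with $B_0+T\le B$;
- functions $\phi_1,\dots,\phi_T\in\mathcal F$ with values in $[0,1)$, and functions $f_1,\dots,f_{T-1}\in\mathcal F$.

Split the samples that are not held out into $B$ equal blocks, discarding the remainder. Set $A_0(\cdot)=I_p$. For a set $\mathcal I$ of at least $B_0+t$ blocks, define recursively

$$S_t(\mathcal I)=\frac1p\sum_i\phi_t(y_i)\,x_ix_i^H,\qquad A_t(\mathcal I)=f_t\big(S_t(\mathcal I)\big). \tag{7}$$

The sum runs over the first $B_0$ blocks of $\mathcal I$. For a sample in block $j$, the score $y_i$ is computed from $A_{t-1}(\mathcal I\setminus\{j\})$. Thus $A_t(\mathcal I)$ depends only on the samples in $\mathcal I$.

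**Algorithm 1: Resolvent reweighting**

```
Input : Data X and rank k. An enumeration of all schedules is fixed.
Output: A rank-k projector.
Hold out X'.
Take the longest initial list of schedules whose values T·B^T
  sum to at most log p.
for each schedule in this list do
    Compute Q = Π_k(S_T(all blocks)) with (7).
end
Return the candidate Q that maximizes ||Q X'||_F.
```

A schedule needs $\mathcal O(TB^T)$ matrix products and eigendecompositions. Counting $\mathcal O(p^3)$ operations for each, the total cost is $\mathcal O(p^3\log p)$. The enumeration serves to adapt to $G$ and is not tuned for practical use.

**Proposition 3** (Oracle accuracy in polynomial time)**.** *If $\Lambda>1$, the overlap of Algorithm 1 tends to $\rho_\star$ in probability.*

*Proof.* See Appendix C. □

### C. Low-degree bounds

**Proposition 4** (Failure of low-degree estimators)**.** *Let $\kappa<\infty$ and $\Lambda<1$, and choose $s$ with $\alpha q(s)+\kappa^2/s<1$. Fix $\epsilon\in(0,1/3)$. Let $Q(X)$ be any Hermitian matrix whose entries are polynomials of degree at most $D=p^{1/3-\epsilon}$ in the real and imaginary parts of $X$. The coefficients may depend on $G$. Then, uniformly in $Q$,*

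$$\big(\mathbb E\operatorname{Tr}(QP)\big)^2\le\frac{1+o(1)}{1-\alpha q(s)}\;\frac{k^2}{p}\;\mathbb E\|Q\|_F^2. \tag{8}$$

*Consequently, $\mathbb E\|Q-P\|_F^2\ge k\,(1-\mathcal O(k/p))$.*

*Proof.* See Appendix D. □

The constant matrix $Q=I_p$ already has $(\operatorname{Tr}QP)^2=(k^2/p)\|Q\|_F^2$. Below the threshold, low-degree polynomials therefore gain only a bounded factor in correlation over ignoring the data. Proposition 4 is unconditional for this class of estimators. As with other low-degree bounds [12], [13], it is evidence, and not a proof, that all polynomial-time algorithms fail.

## V. The critical rank

**Theorem 1** (Critical rank)**.**

*(i) Suppose that $\lim k^2/n\ge1$. For every $\alpha$ and $G$, the overlap of Algorithm 1 tends to $\rho_\star$. No estimator does asymptotically better, even with known textures and unlimited computation.*

*(ii) Suppose that $\lim k^2/n<1$. Let $\tau=\mathrm{SNR}\cdot\zeta$, where $\zeta$ has a density, and let $\Lambda_\zeta$ be the value of (3) for $\zeta$. Then the interval*

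$$(\alpha\mathbb E\zeta^2)^{-1/2}<\mathrm{SNR}<\Lambda_\zeta^{-1/2} \tag{9}$$

*is not empty. Below it, recovery is impossible. Inside it, the overlap $\rho_\star>0$ is attainable, but polynomials of degree $p^{1/3-\epsilon}$ fail in the sense of (8). Above it, Algorithm 1 attains $\rho_\star$.*

*Proof.* Let $\mathrm{mmse}(s)=\mathbb E\tau^2-q(s)$ be the least mean squared error for estimating $\tau$ from $\tau+Z/\sqrt s$. For $\kappa<\infty$,

$$\Lambda=\alpha\mathbb E\tau^2+\inf_{s>0}\frac\alpha s\Big(\frac{\kappa^2}{\alpha}-s\,\mathrm{mmse}(s)\Big), \tag{10}$$

and $\kappa^2/\alpha=\lim k^2/n$.

Using the observation itself as an estimate gives $s\,\mathrm{mmse}(s)\le1$. In case (i), we thus have $\Lambda=\alpha\mathbb E\tau^2$, which also holds by definition if $\kappa=\infty$. Then either $\Lambda>1$ or $\rho_\star=0$, and Propositions 2 and 3 apply.

If $\tau$ has a density, then $s\,\mathrm{mmse}(s)\to1$ as $s\to\infty$ [22]. In case (ii), (10) therefore gives $\Lambda_\zeta<\alpha\mathbb E\zeta^2$. Rescaling $s$ in (3) shows that $\Lambda=\mathrm{SNR}^2\Lambda_\zeta$. Propositions 2–4 conclude. □

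For a general $G$, (10) shows that the two thresholds coincide if and only if $\lim k^2/n\ge\sup_s s\,\mathrm{mmse}(s)$. When $k\ll\sqrt n$, the hard phase covers the whole range between the oracle and BBP thresholds.

As an illustration, take the log-normal textures simulated in [5], with log-variance 4. Then $\mathbb E\tau^2=e^4(\mathbb E\tau)^2$. For $k\ge\sqrt n$, the asymptotic recovery threshold of Algorithm 1 lies a factor $e^2$, or 8.7 dB, below the BBP threshold. For $1\ll k\ll\sqrt n$, the same gain is statistically available, but low-degree estimators obtain none of it.

## VI. Conclusion

For heteroscedastic signals of growing rank, unknown textures do not reduce the attainable accuracy. That accuracy is reached in polynomial time when $\Lambda>1$, while low-degree estimators fail when $\Lambda<1$. For all texture distributions with a density and finite moments, the resulting hard phase vanishes at the same rank, $k=\sqrt n$. Unequal signal eigenvalues, ranks proportional to $p$, and the boundary $\Lambda=1<\alpha\mathbb E\tau^2$ remain open.

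## Appendix

In Appendices B and C we condition on the textures. We use only that, on the whole sample, on each block and on the held-out set, their empirical law tends to $G$ with bounded second moment. This holds almost surely.

### A. Proof of Proposition 1

By rotation invariance, take $U$ to be the first $k$ columns of $I_p$. Let $W=\operatorname{diag}(\boldsymbol w)$ and $Y=XW^{1/2}/\sqrt p$, so that $S_{\boldsymbol w}=YY^H$.

*1) Deterministic weights.* The matrix $S_{\boldsymbol w}-S^0_{\boldsymbol w}$ has rank at most $2k=o(p)$. By (F1), $\frac1p\mathbb E\operatorname{Tr}f(S_{\boldsymbol w})\to\int f\,d\mu$.

Fix $z\notin\mathbb R$. Let $v$ be the first row of $Y$ and $\tilde Y$ the remaining rows. The Schur complement formula gives

$$\big[(z-S_{\boldsymbol w})^{-1}\big]_{11}=(z-v\Omega v^H)^{-1},\qquad\Omega=z(z-\tilde Y^H\tilde Y)^{-1}.$$

The matrix $\Omega$ has bounded norm and is independent of $v$. The entries of $v$ are independent, with variances $w_i(1+\tau_i)/p$. Given $\Omega$, the form $v\Omega v^H$ thus has mean $\frac1p\sum_iw_i(1+\tau_i)\Omega_{ii}$ and variance at most $\|\Omega\|^2p^{-2}\sum_i(1+\tau_i)^2\to0$.

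Replace $\tilde Y$ by $NW^{1/2}/\sqrt p$. This changes $\Omega$ by a matrix of bounded norm and rank $\mathcal O(k)$. By Cauchy–Schwarz, the conditional mean changes by $\mathcal O(\sqrt{k/p})$. After the replacement, a second Schur complement gives

$$\Omega_{ii}=\Big(1-\frac{w_i}p\,n_i^H(z-S^0_{-i})^{-1}n_i\Big)^{-1},$$

where $S^0_{-i}$ omits sample $i$. This bounded quantity differs from $(1-w_im(z))^{-1}$ by $o(1)$ in $L^1$, uniformly in $i$. Therefore

$$z-v\Omega v^H\to z-\alpha\mathbb E\frac{w(1+\tau)}{1-wm(z)}=\chi(m(z))$$

in probability, where we used $z=\psi(m(z))$.

The expected spectral measures of $S_{\boldsymbol w}$ at the first basis vector have bounded means, so they are tight. They thus converge to a probability measure $\nu$ satisfying (5). The first $k$ rows are exchangeable, so $\frac1k\mathbb E\operatorname{Tr}(Pf(S_{\boldsymbol w}))\to\int f\,d\nu$.

*2) Uniformity in the weights.* For deterministic $\boldsymbol w$, let $\Xi(\boldsymbol w)=\frac1k\operatorname{Tr}(Pf(S_{\boldsymbol w}))$ and $\bar\Xi(\boldsymbol w)=\mathbb E\,\Xi(\boldsymbol w)$. We claim that

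$$\sup_{\boldsymbol w\in[0,1]^n}|\Xi(\boldsymbol w)-\bar\Xi(\boldsymbol w)|\to0\quad\text{in probability}. \tag{11}$$

Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm. Apply this to $x\mapsto f(x^2)$ and the Hermitian dilation of $Y$. It shows that $\Xi$ is an $\mathcal O(k^{-1/2})$-Lipschitz function of $Y$.

Replacing each $\tau_i$ by $\min(\tau_i,K)$ changes $Y$, in squared Frobenius norm, by at most $\frac1p\sum_i\tau_i1_{\tau_i>K}\|g_i\|^2$. This bound does not depend on $\boldsymbol w$ and has mean $\mathcal O(k/K)$. The supremum in (11) changes by $\mathcal O(K^{-1/2})$ in $L^1$, so we may assume that the textures are bounded.

Gaussian concentration then gives $\mathbb P(|\Xi-\bar\Xi|>t)\le2e^{-ct^2kp}$ for each $\boldsymbol w$. A grid of fixed mesh $\eta$ has $e^{\mathcal O(p)}$ points. Since $k\to\infty$, a union bound proves (11) on the grid.

Rounding to the grid moves $S_{\boldsymbol w}$ by at most $\eta\|X\|^2/p$ in operator norm, and $\|X\|^2/p$ is bounded with probability tending to one. By polynomial approximation, $f$ is uniformly continuous in operator norm on bounded sets of matrices. Letting $\eta\to0$ proves (11). The same argument applies to $\frac1p\operatorname{Tr}f(S_{\boldsymbol w})$.

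Now let $\boldsymbol w$ be random. Every subsequence has a further subsequence along which the empirical law of $(w_i,\tau_i)$ converges almost surely. Step 1 gives $\bar\Xi(\boldsymbol w)\to\int f\,d\nu$ along it. Together with (11), this proves (i).

*3) Counting eigenvalues.* Choose $m_1\in(m,1)$ with $\psi'(m_1)<0$, so that $\psi(m_1)<\psi(m)$. Let $\Theta(\boldsymbol w)$ be the Frobenius distance from $NW^{1/2}/\sqrt p$ to the operator-norm ball of radius $\sqrt{\psi(m_1)}$. It is $p^{-1/2}$-Lipschitz in $N$. With probability tending to one, it is therefore within a constant $C_\eta$ of its median at all grid points simultaneously.

Round $\boldsymbol w$ down to a grid point $\boldsymbol w^-$, so that $S^0_{\boldsymbol w^-}\preceq S^0_{\boldsymbol w}$. By (F3) and the subsequence argument above, the median attached to the point $\boldsymbol w^-$ is zero with probability tending to one. Hence $\Theta(\boldsymbol w^-)\le C_\eta$.

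It follows that only $\mathcal O(1)$ eigenvalues of $S^0_{\boldsymbol w^-}$ exceed $(\psi(m_1)+\psi(m))/2$. For small fixed $\eta$, only $\mathcal O(1)$ eigenvalues of $S^0_{\boldsymbol w}$ then exceed $\psi(m)$. The signal perturbs $Y$ by a matrix of rank at most $k$, so it adds at most $k$ to this count. This proves (ii).

*4) Overlap.* By (ii), $\Pi_k(S_{\boldsymbol w})$ contains all but $\mathcal O(1)$ of the eigenvectors with eigenvalue above $\psi(m)$. For any $b'<b$, a positive fraction of the $p$ eigenvalues exceed $b'$, so the $k$ leading ones do. Both bounds in (iii) now follow from the weak convergence in (i), letting $b'\uparrow b$.

### B. Proof of Proposition 2

*1) The Bayes estimator with known textures.* Let $w_i=\tau_i/(1+\tau_i)$. Given $X$ and the textures, the posterior density of $P$ is proportional to $\exp(p\operatorname{Tr}(PS_{\boldsymbol w}))$. For such Bingham posteriors the optimal subspace is known to be the leading eigenspace [23]. We recall the reason.

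Work in an eigenbasis of $S_{\boldsymbol w}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The posterior mean $\bar P$ is diagonal, by invariance under diagonal unitary matrices. For $j<l$, exchanging coordinates $j$ and $l$ divides the density by $\exp(p(\lambda_j-\lambda_l)(P_{jj}-P_{ll}))$. Pairing each point with its image gives $\bar P_{jj}\ge\bar P_{ll}$. Hence $\Pi_k(S_{\boldsymbol w})$ maximizes the posterior expected overlap.

*2) Its overlap.* Take $w=\tau/(1+\tau)$ and $z_0=1+\alpha\mathbb E\tau$. Direct computation from (4) gives

$$\chi(1-\rho)=\frac1{1-\rho}-\alpha\mathbb E\frac{\tau^2}{1+\rho\tau},\qquad\psi(m)-z_0=(1-m)\chi(m). \tag{12}$$

By (5), the transform of $\nu$ is $(1-m(z))/(z-z_0)$. Equivalently, $(z_0-x)\,d\nu(x)=d\mu(x)$. Both measures are nonnegative, so both vanish on $(z_0,\infty)$. Since $\mu$ has no atom at $b$,

$$\nu([b,\infty))=\nu(\{z_0\})=1-\lim_{z\downarrow z_0}m(z).$$

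By (12), $\psi>z_0$ on $(0,1-\rho_\star)$, and $\psi(m)\to z_0$ as $m\uparrow1-\rho_\star$. Convexity gives $\psi'<0$ on this interval. By (F2), $m(z)\to1-\rho_\star$ as $z\downarrow z_0$, so $\nu(\{z_0\})=\rho_\star$.

If $\rho_\star>0$, then $\psi<z_0$ on $(1-\rho_\star,1)$. Hence

$$\text{there is } m\in(0,1)\text{ with }\psi'(m)<0\text{ and }\psi(m)<z_0. \tag{13}$$

Proposition 1(iii) now shows that $\rho(\Pi_k(S_{\boldsymbol w}))\to\rho_\star$ for all weights with this limiting law. With Step 1, this proves the upper bound.

*3) Selection.* Let $\mathcal Q$ be a family of rank-$k$ projectors computed without $X'$, with $\log|\mathcal Q|=o(kn')$. Write $X'=UV+N'$, and let $\bar\tau$ be the mean held-out texture. Since $n'/k\to\infty$,

$$\mathbb E\|VV^H/n'-\bar\tau I_k\|_F^2=\mathcal O(k^2/n')=o(k).$$

Given $V$, the variable $\|QX'\|_F$ is 1-Lipschitz in $N'$. Its mean square is

$$kn'+\operatorname{Tr}(U^HQU\,VV^H)=kn'\big(1+\rho(Q)\,\mathbb E\tau+o_{\mathbb P}(1)\big),$$

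uniformly in $Q$, because $\|U^HQU\|_F\le\sqrt k$. Gaussian concentration and a union bound give

$$\max_{Q\in\mathcal Q}\Big|\frac{\|QX'\|_F^2}{kn'}-1-\rho(Q)\,\mathbb E\tau\Big|\to0 \tag{14}$$

in probability. The selected overlap is thus within $o_{\mathbb P}(1)$ of the best overlap in $\mathcal Q$.

For the exhaustive estimator, $\log|\mathcal Q|\le n\log(k+1)=o(kn')$. One candidate uses the rounded oracle weights, so the selected overlap is at least $\rho_\star-o_{\mathbb P}(1)$. The upper bound on its expectation then gives convergence in probability.

### C. Proof of Proposition 3

Every schedule is run once $p$ is large enough. By (14) and Proposition 2, it suffices to find schedules whose overlap is asymptotically at least $\rho_\star$ minus an arbitrarily small constant.

Choose a rational $\theta<1$ close to one. We build a schedule with $B_0/B=\theta$, so that each matrix in (7) has sampling ratio $\theta\alpha$. Replacing $\alpha$ by $\theta\alpha$ preserves $\Lambda>1$ and changes $\rho_\star$ arbitrarily little. We write $\alpha$ for this new ratio. The functions chosen below do not depend on $B$, so $B$ can be fixed at the end to satisfy $B_0+T\le B$.

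*1) Law of the scores.* Suppose that $A$ is independent of a block, has bounded norm, and satisfies

$$\tfrac1k\operatorname{Tr}(PA)\to a>0,\qquad\tfrac1{k^2}\operatorname{Tr}A^2\to\sigma^2<\infty \tag{15}$$

in probability. Given $A$, the scores in that block are independent. Each $x_i^HAx_i$ is a weighted sum of independent exponential variables, with weights $\mathcal O(1+\tau_i)$. Its mean is $\operatorname{Tr}A+\tau_i\operatorname{Tr}(PA)$, and its variance is $\operatorname{Tr}A^2+\mathcal O(k(1+\tau_i)^2)$.

By Lyapunov's theorem, or Chebyshev's inequality if $\sigma=0$, the law of $y_i$ approaches that of $a\tau_i+\sigma Z$, uniformly for bounded $\tau_i$. By the law of large numbers, the empirical law of $(y_i,\tau_i)$ tends to that of

$$(y,\tau)=(a\tau+\sigma Z,\ \tau).$$

Suppose that all the matrices $A_{t-1}(\cdot)$ satisfy (15) with the same limits. Then Proposition 1 applies to each $S_t(\mathcal I)$, with $w=\phi_t(y)$. For $0<\kappa<\infty$, the next limits are

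$$a_{\rm new}=\int f_t\,d\nu,\qquad\sigma_{\rm new}^2=\kappa^{-2}\int f_t^2\,d\mu. \tag{16}$$

Assume for now that $0<\kappa<\infty$. Set $s=a^2/\sigma^2$, $\hat\tau=\mathbb E[\tau\mid y]$ and $\lambda=\alpha q(s)$. Then $\alpha\mathbb E\hat\tau^2=\alpha\mathbb E[\tau\hat\tau]=\lambda$. Write $h=w/(1-w)$. A suitable $\phi_t$ makes $h$ arbitrarily close in $L^2$ to $c\hat\tau$, for any given $c>0$. We always have $\bar w<1$, and

$$\psi'(1)=\alpha\mathbb Eh^2-1,\qquad\chi(1)=1-\alpha\mathbb E[\tau h].$$

These two numbers can thus be made arbitrarily close to $c^2\lambda-1$ and $1-c\lambda$.

*2) Resolvent stage, used when $\lambda\le1$.* Take $c<1$, so that $\psi'(1)<0<\chi(1)$. By (F2), $z=\psi(1)$ exceeds $b$ and $m(z)=1$. Since $\chi>0$ on $(0,1]$, the transform (5) is real and analytic on a neighborhood of $[z,\infty)$ in $\mathbb R$. So $z$ also lies to the right of the support of $\nu$, and

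$$\int\frac{d\nu(x)}{z-x}=\frac1{\chi(1)},\qquad\int\frac{d\mu(x)}{(z-x)^2}=-\frac1{\psi'(1)}.$$

Choose $f_t$ uniformly close to $(z-x)^{-1}$ on both supports. By (16), $\kappa^2/s_{\rm new}$ is arbitrarily close to $(1-c\lambda)^2/(1-c^2\lambda)$, which tends to $1-\lambda$ as $c\uparrow1$. Since $\lambda+\kappa^2/s\ge\Lambda$, we can arrange that

$$0<\frac{\kappa^2}{s_{\rm new}}\le\frac{\kappa^2}s-\frac{\Lambda-1}2.$$

The initial matrix $A_0=I_p$ has $\kappa^2/s=1$. After at most $2/(\Lambda-1)$ such stages, we must therefore have $\lambda>1$.

*3) Outlier stage, used when $\lambda>1$.* Take $1/\lambda<c<1/\sqrt\lambda$, so that $\psi'(1)<0$ and $\chi(1)<0$. Then $\psi'<0$ on $(0,1]$, and $\chi$ has a simple zero $m_0\in(0,1)$. By (F2) and (5), $\nu$ has an atom at $\psi(m_0)$.

Pick $m\in(m_0,1)$. Choose $f_t\ge0$ that vanishes on $(-\infty,\psi(m)]$ and is positive at $\psi(m_0)$. Then $a_{\rm new}>0$. Proposition 1(ii) gives $\operatorname{Tr}A_t^2=\mathcal O(k)$, so $\sigma_{\rm new}=0$.

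If $\kappa=0$, then $\Lambda=\alpha(\mathbb E\tau)^2>1$. We start directly with this stage, using a constant $\phi_1$ and $\hat\tau=\mathbb E\tau$. If $\kappa=\infty$, then $A_0=I_p$ already has $a=1$ and $\sigma=0$, and we go directly to the final stage.

*4) Final stage.* Now $y=a\tau$. Choose $\phi_T$ so that $\phi_T(a\tau)$ is uniformly close to $\tau/(1+\tau)$. As the approximation error vanishes, $\psi$ and $\psi'$ converge on $(0,1)$ to their oracle versions. The law $\mu$ converges weakly as well, since $S^0_{\boldsymbol w}$ changes little in operator norm. By (5), so does $\nu$.

Since $\alpha\mathbb E\tau^2\ge\Lambda>1$, we may take $m$ from (13). For a close enough approximation, $\psi'(m)<0$, and $\nu((\psi(m),\infty))$ is at least $\rho_\star$ minus an arbitrarily small constant. Proposition 1(iii) concludes.

### D. Proof of Proposition 4

*1) Reductions.* Let $K=p^{\epsilon/2}$. All moments of $G$ are finite, so the event $\max_i\tau_i>K$ has probability $o(1/p)$. By Cauchy–Schwarz, it contributes $o\big((k\,\mathbb E\|Q\|_F^2/p)^{1/2}\big)$ to $\mathbb E\operatorname{Tr}(QP)$. We may therefore replace $G$ by its conditional law on $[0,K]$. By dominated convergence in Bayes' formula, the corresponding value $q_K(s)$ tends to $q(s)$.

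Next, replace $Q(X)$ by the average of $O^HQ(OX)O$ over uniform unitary matrices $O$. This preserves the degree bound and $\mathbb E\operatorname{Tr}(QP)$, and does not increase $\mathbb E\|Q\|_F^2$. The estimator is now equivariant, so we may fix $U$ as the first $k$ columns of $I_p$.

*2) Passing to the Gram matrix.* Add an independent sample $x_0$ from (1), with a deterministic texture $\tau_0$, and define

$$f(x_0,X)=x_0^HQ(X)x_0-\operatorname{Tr}Q(X).$$

Let $N$ now include the column $n_0$. For $\Phi\in\mathbb C^{p\times(n+1)}$, the polynomial $\mathbb E_Nf(\Phi+N)$ is invariant under left multiplication of $\Phi$ by unitary matrices. By the first fundamental theorem of invariant theory [24], any such polynomial is a polynomial in the entries of $\Phi^H\Phi$. Thus

$$\mathbb E_Nf(\Phi+N)=F(\Phi^H\Phi),\qquad\deg F\le d:=\lfloor D/2\rfloor+1.$$

In our model, $\Phi$ has columns $\sqrt{\tau_j}Ug_j$. Its last $p-k$ rows vanish, and $\Gamma=\Phi^H\Phi$ has entries $\sqrt{\tau_j\tau_l}\,g_j^Hg_l$.

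For rows $k<a_1<\dots<a_r\le p$ and arbitrary pairs $(j_t,l_t)$, consider the variables

$$\prod_{t=1}^r\big(N_{a_tj_t}\bar N_{a_tl_t}-1_{j_t=l_t}\big).$$

They are orthonormal. By Gaussian integration by parts, the expectation of $f(\Phi+N)$ times this variable is

$$\Big(\prod_t\partial_{\bar\Phi_{a_tj_t}}\partial_{\Phi_{a_tl_t}}\Big)F(\Phi^H\Phi)=\partial_{j_1l_1}\cdots\partial_{j_rl_r}F(\Gamma).$$

The equality holds because the rows $a_t$ of $\Phi$ are distinct and zero.

There are $\binom{p-k}r$ choices of rows. A multi-index $\beta=(\beta_{jl})_{0\le j,l\le n}$ with $|\beta|=r$ arises from $r!/\beta!$ sequences of pairs. With $p'=p-k-d$, Bessel's inequality gives

$$\mathbb E_Nf^2\ge\sum_\beta\frac{p'^{|\beta|}}{\beta!}\,|\partial^\beta F(\Gamma)|^2 .$$

Let $F_\beta=\mathbb E_g\,\partial^\beta F(\Gamma)$. It is a function of $(\tau_0,\dots,\tau_n)$ that vanishes for $|\beta|>d$. At $\tau_0=0$ we have $\mathbb Ef^2=\mathbb E\|Q\|_F^2$. Also, $F_0=\tau_0\,\mathbb E[\operatorname{Tr}(QP)\mid\tau_1,\dots,\tau_n]$. From now on, everything is evaluated at $\tau_0=0$. By Jensen's inequality,

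$$\sum_\beta\frac{p'^{|\beta|}}{\beta!}\,\mathbb E|F_\beta|^2\le\mathbb E\|Q\|_F^2,\qquad\mathbb E\operatorname{Tr}(QP)=\mathbb E\,\partial_{\tau_0}F_0. \tag{17}$$

*3) Two identities.* Let $\Delta=\operatorname{diag}(\tau_0,\dots,\tau_n)$. As formal series in a matrix $M$,

$$\mathcal Z(M):=\mathbb E_g\exp\Big(\sum_{j,l}M_{jl}\Gamma_{jl}\Big)=\det(I-\Delta M)^{-k}.$$

Taylor's formula gives $F_\beta=[\mathcal Z(\partial)\,\partial^\beta F](0)$, so $F_\beta$ is a polynomial in the textures. Adding $t$ to $\tau_j$ multiplies $\mathcal Z$ by $(1-tR_{jj})^{-k}$, where $R=M+M\Delta M+M\Delta M\Delta M+\cdots$.

The entry $R_{jj}$ is a sum over closed walks $\omega=(j,j_1,\dots,j_\ell,j)$ with $\ell\ge0$, in which labels may repeat. Write $\tau^\omega=\tau_{j_1}\cdots\tau_{j_\ell}$, and identify $\omega$ with the multi-index that counts its edges. With $(k)_r=k(k+1)\cdots(k+r-1)$, we obtain

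$$\partial_{\tau_j}^rF_\beta=(k)_r\sum_{\omega_1,\dots,\omega_r}\tau^{\omega_1}\cdots\tau^{\omega_r}\,F_{\beta+\omega_1+\dots+\omega_r}. \tag{18}$$

The walks are based at $j$. Since $\tau_0=0$, their interior labels lie in $\{1,\dots,n\}$.

For the second identity, let $y=\tau+Z/\sqrt s$ and $\eta(y)=\mathbb E[\tau\mid y]$. With $\mathrm{He}_r$ the Hermite polynomials, set

$$c_r(t)=s^{-r/2}\,\mathbb E\big[\eta(t+Z/\sqrt s)\,\mathrm{He}_r(Z)\big].$$

For a polynomial $h$, let $\tilde h$ be the polynomial with $\mathbb E\tilde h(t+Z/\sqrt s)=h(t)$. Its Hermite expansion is $\tilde h(t+Z/\sqrt s)=\sum_rs^{-r/2}h^{(r)}(t)\mathrm{He}_r(Z)/r!$. We have $\mathbb E[\tau h(\tau)]=\mathbb E[\tau\tilde h(y)]=\mathbb E[\eta(y)\tilde h(y)]$. This and Parseval's identity give

$$\mathbb E[\tau h(\tau)]=\sum_{r\ge0}\frac{\mathbb E[c_r(\tau)h^{(r)}(\tau)]}{r!},\qquad\sum_{r\ge0}\frac{s^r}{r!}\,\mathbb Ec_r^2=q_K(s). \tag{19}$$

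*4) Expansion over cacti.* A *cactus* is built from a root, labelled 0, lying on one directed cycle. Every other vertex is called a *node*. It has a label in $\{1,\dots,n\}$ and carries an ordered list of further directed cycles, whose other vertices are new nodes. Loops are allowed. For a cactus $\mathcal C$, let $\beta(\mathcal C)_{jl}$ count the edges from label $j$ to label $l$.

By (17) and (18),

$$\mathbb E\operatorname{Tr}(QP)=k\sum_\omega\mathbb E[\tau^\omega F_\omega].$$

This is a sum over cacti with one cycle, in which a node with label $j$ contributes a factor $\tau_j$. In each term, visit the nodes in order of creation and apply the following rule.

- If another existing node has the same label, mark the visited node as *frozen* and leave the term unchanged.
- Otherwise, the term depends on $\tau_j$ only through $\tau_jF_\beta$. Apply (19) conditionally on the other textures, and then (18). The node is marked as *expanded*. It receives $r\ge0$ ordered cycles, and its factor becomes $(k)_rc_r(\tau_j)/r!$.

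Terms with more than $d$ edges vanish and are dropped, so the process ends. It gives the exact identity

$$\mathbb E\operatorname{Tr}(QP)=\sum_{\mathcal C}\mathbb E\big[W_{\mathcal C}F_{\beta(\mathcal C)}\big],\qquad W_{\mathcal C}=k\prod_{v\text{ expanded}}\frac{(k)_{r_v}}{r_v!}c_{r_v}(\tau_v)\prod_{v\text{ frozen}}\tau_v, \tag{20}$$

where $\tau_v$ is the texture with the label of $v$. Each cactus occurs at most once, since its marks can be recovered by replaying the rule.

Call a node a *repeat* if it is not the first node created with its label. Let $\delta$ be the number of repeats, $u$ the number of frozen nodes, and $\mathbf r!=\prod_vr_v!$. The rule has three consequences:

- expanded nodes have distinct labels;
- repeats are frozen, so each has exactly one incoming and one outgoing edge;
- every frozen node that is not a repeat shares its label with a repeat, so $\delta\ge u/2$.

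*5) Cacti with the same multi-index.* Fix $\beta$, and give distinct names to its at most $d$ edges. A cactus with $\beta(\mathcal C)=\beta$ has exactly $\beta!$ compatible namings of its edges.

For a named cactus, record the set of pairs (incoming edge, outgoing edge) at its repeats. There are at most $d^{2\delta}$ records with $\delta$ pairs. A record determines the underlying directed graph, because every edge end that is not recorded belongs to the unique first vertex with its label. This graph determines its cycles. Only the order of the cycles at each node remains to be chosen, in at most $\mathbf r!$ ways.

With $L=d^2\log p$, it follows that

$$\beta!\sum_{\mathcal C:\,\beta(\mathcal C)=\beta}\frac{L^{-\delta}}{\mathbf r!}\le\sum_{\delta\ge0}\Big(\frac{d^2}L\Big)^\delta=1+o(1). \tag{21}$$

Apply Cauchy–Schwarz to (20) with the weights $p'^{|\beta(\mathcal C)|}L^{-\delta}/\mathbf r!$. By (17) and (21),

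$$\big(\mathbb E\operatorname{Tr}(QP)\big)^2\le(1+o(1))\,\Sigma\;\mathbb E\|Q\|_F^2,\qquad\Sigma=\sum_{\mathcal C}\frac{\mathbf r!\,L^\delta}{p'^{|\beta(\mathcal C)|}}\,\mathbb EW_{\mathcal C}^2. \tag{22}$$

*6) Summation.* Since expanded nodes have distinct labels,

$$\mathbf r!\,\mathbb EW_{\mathcal C}^2\le k^2K^{2u}\prod_{v\text{ expanded}}\frac{(k+d)^{2r_v}}{r_v!}\,\mathbb Ec_{r_v}^2 .$$

Fix an unlabelled marked cactus with $e$ expanded nodes and $u$ frozen nodes. There are at most $2^u$ choices for the set of repeats, and then at most $n^{e+u-\delta}d^\delta$ labellings. For large $p$ we have $dL\le n$. Since $\delta\ge u/2$, the sum of $L^\delta$ over all labellings is at most $n^e(2\sqrt{ndL})^u$.

The number of edges is the number of nodes plus the number of cycles. Hence $\Sigma$ is bounded by a sum over unlabelled marked cacti of the product of the following factors:

- $k^2/p'$ for the root cycle, and $(k+d)^2/p'$ for each other cycle;
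- $(n/p')\,\mathbb Ec_r^2/r!$ for each expanded node carrying $r$ cycles;
- $\gamma=2K^2\sqrt{ndL}/p'$ for each frozen node.

Note that $\gamma^2=\mathcal O(K^4d^3\log p/p)=\mathcal O(p^{-\epsilon}\log p)\to0$.

Let $\lambda_t$ be the total weight of one node with its descendants, restricted to at most $t$ generations of nodes. A cycle contains an arbitrary finite sequence of nodes. Thus $\lambda_0=0$ and, as long as $\lambda_t<1$,

$$\lambda_{t+1}=\gamma+\frac n{p'}\sum_{r\ge0}\frac{\mathbb Ec_r^2}{r!}\Big(\frac{(k+d)^2}{p'(1-\lambda_t)}\Big)^r .$$

Set $\bar\lambda=\gamma+(n/p')\,q_K(s)$, which tends to $\alpha q(s)<1$. By the choice of $s$,

$$\frac{(k+d)^2}{p'(1-\bar\lambda)}\to\frac{\kappa^2}{1-\alpha q(s)}<s .$$

For large $p$, induction and (19) therefore give $\lambda_t\le\bar\lambda$ for all $t$. Summing over the root cycle yields

$$\Sigma\le\frac{k^2}{p'(1-\bar\lambda)}.$$

With (22), this proves (8). The bound on $\mathbb E\|Q-P\|_F^2$ follows by expanding the square and minimizing over the value of $\mathbb E\|Q\|_F^2$.
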